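# A Cube-Root Law for the Value of Randomized Solutions in Two-Stage Distributionally Robust Problems with Poolable Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner facing distributional ambiguity can lower worst-case risk by drawing an integer plan at random. We determine, up to logarithmic factors, how large this gain can be in two-stage problems with two properties. First, the cost is nonnegative and nondecreasing in $m$ bounded uncertain demands. Second, plans can be pooled: two plans run side by side serve the sum of two demand vectors at no more than the sum of their costs.

For every law-invariant coherent risk measure, the best deterministic plan is within a factor $O((m\ln m)^{1/3}+\ln\ln(3/\pi))$ of the best finitely supported randomized strategy. Here $\pi>0$ is a probability with which the ambiguity set allows any given scenario to be reached. The recourse may be integer. Under Wasserstein ambiguity, a factor $\Omega((m/\ln m)^{1/3})$ is attained by a linear recourse problem of superpolynomial size.

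For robust problems whose cost is also convex in the demand, we identify a geometric index of the uncertainty set that equals the largest possible gain up to a factor $O(\ln m)$, for every compact set. Finally, we show that the cube-root gain occurs with integer recourse of polynomial size, and that no polylogarithmic bound holds even for single-commodity network design.

## 1 Introduction

In distributionally robust optimization (DRO), a decision is judged by its risk under the least favorable distribution in an ambiguity set. Delage et al. (2019) showed that a lottery over decisions can then beat every single decision if the feasible set is not convex. Lotteries are harder to compute and to justify than plans, so a planner needs to know how much they can save.

Delage and Saif (2020) posed this question for mixed-integer problems. They bounded the saving by the gap of a convex relaxation, and showed that the convex hull gives the exact saving when the objective is an expected affine cost. In their two-stage experiments, however, the relaxation greatly overestimated it.

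The overestimate can be arbitrarily large. Suppose that a known unit demand must be met by buying one module of cost 1 and very large capacity. Randomization is useless, yet the relaxation has a value close to zero. Relaxations therefore do not reveal what governs the value of randomization once recourse is allowed.

We answer this question for problems in which more demand never costs less and plans can be pooled (Assumption 1). Examples include network design and facility location with modular capacities, fleet sizing, and two-stage covering problems. Problems with a hard limit on the capacity that can be installed are not covered. There are three main results.

- **A cube-root law.** With $m$ uncertain demands, randomization gains at most a factor $O((m\ln m)^{1/3})$, plus a doubly logarithmic term for very rare scenarios (Theorem 1). The bound holds for every law-invariant coherent risk measure. It does not depend on the number of plans, scenarios or recourse variables. The exponent $1/3$ is optimal, already for expected cost, Wasserstein ambiguity and linear recourse of superpolynomial size (Theorem 2).
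- **A characterization for each uncertainty set.** Consider robust problems whose cost is convex in the demand. Let $\lambda$ be the least $R$ such that the uncertainty set is dominated by $R$ times the convex hull of at most $2^R$ of its points. The largest gain on that set is between $\Omega(\lambda/\ln m)$ and $O(\lambda)$ (Theorem 3). For a budget set with budget $\Gamma$, it equals $\min\{\sqrt\Gamma,m/\Gamma\}$ up to factors logarithmic in $m$.
- **Large gains in compact models.** The cube-root gain is attained with integer recourse of polynomial size. Linear models of size $s$ can have a gain of $\exp(\Omega(\sqrt{\ln s}))$. Single-commodity network design admits no bound polynomial in $\ln s$ (Theorem 4).

Section 2 discusses earlier work and Section 3 gives an introductory example. Sections 4, 5 and 6 state the three results, and Section 7 lists what remains open. All proofs are in Appendix A. Appendix B shows that the assumptions of Theorem 1 are needed.

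**Notation:** We write $[N]=\{1,\dots,N\}$ and $a^+=\max\{a,0\}$. The all-ones vector is $e$, the $i$-th unit vector is $e_i$, and $1_A$ is the indicator vector of $A$. Vector inequalities are coordinatewise, and $\eta$ *dominates* $\xi$ if $\eta\ge\xi$. The set of all distributions on $\Xi$ is $\Delta(\Xi)$. Throughout, $m\ge2$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Related Work

The closest work is that of Delage and Saif (2020). They also report an unpublished result of Bertsimas et al. (2018), which bounds the gain in single-stage robust linear problems by the dimension plus one. That argument rests on Carathéodory's theorem and on linearity in the decision. Mastin et al. (2015) bound the gain for minmax regret, and Sadana and Delage (2020) compute randomized interdiction strategies under conditional value-at-risk.

Two-stage robust problems with exponentially many demand scenarios were studied by Atamtürk and Zhang (2007) and Feige et al. (2007). Our pooling assumption is akin to the subadditivity condition of Gupta et al. (2004). For particular covering problems, rounding schemes with a guarantee in every scenario bound the relaxation gap, and hence the value of randomization (see Linhares and Swamy 2019). For the whole class considered here, the only earlier argument we know is to sample plans from the lottery and take a union bound over scenarios, as in Althöfer (1994) and Lipton and Young (1994). This gives a factor $O(m)$ for binary demands and gives nothing for infinitely many scenarios.

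Our upper bound applies that sampling argument to a small set of dominating scenarios. Domination by a polytope underlies the $O(\sqrt m)$ guarantee for affine policies of Bertsimas and Goyal (2012). Barvinok (2014) gives a trade-off between the number of vertices and the domination factor for symmetric convex bodies.

Integer recourse requires a version without convex combinations. Ours follows the pattern of the bounds on cover-free families of D'yachkov and Rykov (1982), Ruszinkó (1994) and Füredi (1996). Kierstead (1996) proves a related bound for families of linear orders. To handle real-valued demands we use the approximately stable committees of Jiang et al. (2020), which build on the stable lotteries of Cheng et al. (2020). Lemma 1 below is a special case of their theorem, with a proof included for completeness.

The lower bounds borrow four known tools:

- the probabilistic construction of extractors (see Radhakrishnan and Ta-Shma 2000);
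- multiplicative weights (see Arora et al. 2012);
- the restriction of polynomials to lines (Beaver and Feigenbaum 1990);
- the identity behind the private information retrieval scheme of Dvir and Gopi (2016), in a form close to that of Liu et al. (2017).

To our knowledge, the resulting bounds on the value of randomization are new.

## 3 Illustrative Example

Fix an integer $L\ge 2$ and consider $N=L^2$ technologies. One unit of any technology costs 1 and has capacity 1. There is one customer for each set $B\subset[N]$ of size $L$, and this customer can be served only by technologies outside $B$. One unit of demand arises at an unknown customer. Unmet demand costs $L$ per unit.

A plan that buys at most $L$ units uses only technologies in some set $B$, so it fails on customer $B$. Every plan therefore has worst-case cost at least $L$. Now buy one unit of a uniformly random technology. Each customer is missed with probability $1/L$, so the worst-case expected cost is 2.

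The gain is at least $L/2$, but the example needs $m=\binom NL$ customers, so $L$ is less than logarithmic in $m$. To do better, we will represent each set $B$ by a *group* of customers, with groups that overlap only slightly.

Pooling limits this device. If the group of $B$ can be covered by fewer than $L$ other groups, the planner can split its demand among the technologies already bought. About $\exp(m/L^2)$ groups can avoid such covers, while about $\exp(L)$ groups are needed, ignoring logarithms in both exponents. This suggests $L^3\approx m$, which the next section confirms.

## 4 The Value of Randomized Solutions

Let $\mathcal X$ be a set of plans and let $\mathcal D$ be a nonempty set of distributions on a bounded Borel set $\Xi\subset\mathbb R^m_+$. The function $h:\mathcal X\times\mathbb R^m_+\to\mathbb R_+$, Borel in its second argument, is the total cost of both stages. Let $\rho$ be a law-invariant coherent risk measure. The deterministic and randomized problems are

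$$
v_d:=\inf_{x\in\mathcal X}\ \sup_{F\in\mathcal D}\rho_{\xi\sim F}\big(h(x,\xi)\big),
\qquad
v_r:=\inf_{F_x}\ \sup_{F\in\mathcal D}\rho_{(X,\xi)\sim F_x\times F}\big(h(X,\xi)\big),
\tag{1}
$$

where $F_x$ ranges over the finitely supported distributions on $\mathcal X$.

**Definition 1.** *When $v_r>0$, the gain from randomization is $v_d/v_r$. A problem is called robust if $\rho=\mathbb E$ and $\mathcal D=\Delta(\Xi)$.*

**Assumption 1.**

*(a) Monotonicity: $h(x,\xi)\le h(x,\xi')$ whenever $\xi\le\xi'$.*

*(b) Pooling: for all $x,x'\in\mathcal X$ there is a plan $x\oplus x'\in\mathcal X$ such that*
$$h(x\oplus x',\xi+\xi')\le h(x,\xi)+h(x',\xi')\qquad\text{for all }\xi,\xi'\in\mathbb R^m_+.$$

The main example is the two-stage mixed-integer program

$$
h(x,\xi)=c_1^\top x+\min\{c_2^\top y:\ Ay\ge W\xi-Ux,\ y\in\mathbb Z_+^{p_1}\times\mathbb R_+^{p_2}\},
\qquad \mathcal X=\mathbb Z_+^{n_1}\times\mathbb R_+^{n_2},
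\tag{2}
$$

with $c_1,c_2,W\ge0$ and a recourse problem that always has a solution. The matrices $A$ and $U$ are arbitrary. Here $x\oplus x'=x+x'$, because recourse solutions can be added. In uncapacitated problems with binary decisions, $x\oplus x'$ is the union of the two plans.

The ambiguity set enters our upper bound only through

$$\pi:=\inf_{\eta\in\Xi}\ \sup_{F\in\mathcal D}\ \mathbb P_{\xi\sim F}(\xi\ge\eta).$$

For robust problems, $\pi=1$. For a type-1 Wasserstein ball of radius $\epsilon$ in $\Delta(\Xi)$, mixing the center with a point mass shows that $\pi\ge\min\{1,\epsilon/\operatorname{diam}\Xi\}$.

The first step is to reduce the number of scenarios that a plan must handle.

**Proposition 1.** *Let $\Xi'\subset\mathbb R^m$ be finite and nonempty, and let $t\ge1$ be an integer. There is a set $\mathcal S\subset\Xi'$ with $|\mathcal S|\le150\,m^t$ such that every $\xi\in\Xi'$ is dominated by the coordinatewise maximum of $O(\sqrt{m/t}+\ln m)$ members of $\mathcal S$.*

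Balancing $\sqrt{m/t}$ against $\ln|\mathcal S|$ leads to the main upper bound.

**Theorem 1.** *Suppose that Assumption 1 holds and $\pi>0$. There is an integer*
$$n=O\big((m\ln m)^{1/3}+\ln\ln(3/\pi)\big),$$
*depending only on $m$ and $\pi$, such that $v_d\le10\,n\,v_r$. More precisely, take any randomized strategy whose worst-case risk is at most $v$, where $v>0$, and pool $n$ independent draws from it. With probability at least $1/2$, the resulting plan has worst-case risk at most $10\,n\,v$.*

The exponent cannot be lowered.

**Theorem 2.** *Let $m\ge3$, $0<\epsilon\le m^{2/3}$, $\Xi=[0,1]^m$ and $\rho=\mathbb E$. Let $\mathcal D$ be the type-1 Wasserstein ball, for the $\ell_1$-norm, of radius $\epsilon$ around the point mass at $0$. There is a problem of the form (2), with continuous recourse, for which*
$$\frac{v_d}{v_r}\ge\frac1{16}\Big(\frac m{\ln m}\Big)^{1/3}.$$

The recourse problem in this construction has superpolynomially many constraints. Section 6 treats models with short descriptions.

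**Remark 1.** *These bounds also concern planners who never randomize. If $\Xi$ is finite, $\mathcal D$ is closed and convex, and $\rho=\mathbb E$, the minimax theorem gives $v_r=\max_{F\in\mathcal D}\inf_x\mathbb E_F[h(x,\xi)]$. The gain is then the factor by which the DRO problem exceeds the most expensive stochastic program in its ambiguity set.*

## 5 A Characterization for Each Uncertainty Set

Theorems 1 and 2 describe the worst case in dimension $m$. We now ask which uncertainty sets make randomization valuable.

**Definition 2.** *The domination index $\lambda(\Xi)$ of a nonempty compact set $\Xi\subset\mathbb R_+^m$ is the least integer $R\ge1$ with the following property. There is a set $\mathcal S\subset\Xi$ with $|\mathcal S|\le2^R$ such that every $\xi\in\Xi$ is dominated by a point of $R\cdot\operatorname{conv}(\mathcal S)$.*

Choosing one maximizer of each coordinate shows that $\lambda(\Xi)\le m$. Let $G(\Xi)$ be the supremum of the gain over all robust problems on $\Xi$ that satisfy Assumption 1 and in which every $h(x,\cdot)$ is convex.

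**Theorem 3.** *There is an absolute constant $c>0$ such that, for every nonempty compact $\Xi\subset\mathbb R^m_+$,*
$$c\,\frac{\lambda(\Xi)}{\ln m}\le G(\Xi)\le76\,\lambda(\Xi).$$
*The lower bound holds already for problems of the form (2) with continuous recourse.*

Within this class, and up to the factor $\ln m$, randomization can therefore gain a factor $R$ exactly when the uncertainty set cannot be reduced to $2^R$ scenarios at a loss of a factor $R$.

**Corollary 1.** *For an integer $1\le\Gamma\le m$, let $\Xi_\Gamma=\{\xi\in[0,1]^m:e^\top\xi\le\Gamma\}$. Then*
$$
\Omega\Big(\min\Big\{\sqrt{\tfrac{\Gamma}{\ln(2\Gamma)}},\ \tfrac m\Gamma\Big\}\Big)
\le G(\Xi_\Gamma)\le
O\Big(\min\Big\{\sqrt{\Gamma\ln m}+\ln m,\ \tfrac m\Gamma\Big\}\Big).
$$

Up to logarithms, the largest gain rises with the budget until $\Gamma\approx m^{2/3}$ and then falls. Delage and Saif (2020) observed a similar rise and fall numerically, for other models, as the Wasserstein radius grows.

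## 6 Application on Compact Planning Models

One might hope that large gains occur only in models that are too large to write down. This is not so.

**Theorem 4.** *Each of the following holds for an infinite family of robust problems that satisfy Assumption 1.*

*(a) Integer recourse. The gain is $\Omega((m/\ln m)^{1/3})$, and both the recourse problem and $\Xi$ are described by mixed-integer linear systems of size polynomial in $m$.*

*(b) Linear recourse. The problem has the form (2) with continuous recourse, $\Xi$ is an explicit polytope, and the gain is $\exp(\Omega(\sqrt{\ln s}))$, where $s$ is the size of the whole instance.*

*(c) Network design. The first stage buys capacity modules on the arcs of a directed network with one source. The recourse sends a single commodity and pays a linear penalty for unmet demand. The set $\Xi$ is an explicit polytope, and the gain grows faster than every fixed power of $\ln s$.*

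The network in (c) has only plants, depots and customers. In (b) and (c), the polytope $\Xi$ includes auxiliary coordinates that do not affect the cost.

## 7 Conclusions and Future Directions

For monotone problems with poolable plans, the largest gain from randomization grows as the cube root of the number of uncertain demands, up to logarithmic factors and a rare-scenario term. For robust problems with convex costs, it is determined for each uncertainty set by the domination index, up to a factor $O(\ln m)$. These are worst-case statements. Their constants are too large to predict the gain in small instances.

Three questions remain open. First, the bounds in Theorems 1 and 2 differ by a factor $(\ln m)^{2/3}$. Second, we do not know whether a gain polynomial in $m$ is possible with *continuous linear* recourse of polynomial size, since Theorem 4(b) falls short of this. Third, we have no analogue of Theorem 3 for an arbitrary ambiguity set.

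## References

Althöfer I (1994) On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199.

Arora S, Hazan E, Kale S (2012) The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8.

Atamtürk A, Zhang M (2007) Two-stage robust network flow and design under demand uncertainty. *Operations Research* 55(4).

Barvinok A (2014) Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*.

Beaver D, Feigenbaum J (1990) Hiding instances in multioracle queries. *Proceedings of STACS*.

Bertsimas D, Goyal V (2012) On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* 134.

Bertsimas D, Nasrabadi E, Orlin J (2018) On the power of nature in robust discrete optimization. Unpublished, as reported by Delage and Saif (2020).

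Cheng Y, Jiang Z, Munagala K, Wang K (2020) Group fairness in committee selection. *ACM Transactions on Economics and Computation* 8(4).

Delage E, Kuhn D, Wiesemann W (2019) "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science* 65(7).

Delage E, Saif A (2020) The value of randomized solutions in mixed-integer distributionally robust optimization problems. Manuscript of October 13, 2020.

Dvir Z, Gopi S (2016) 2-server PIR with subpolynomial communication. *Journal of the ACM* 63(4).

D'yachkov AG, Rykov VV (1982) Bounds on the length of disjunctive codes. *Problemy Peredachi Informatsii* 18(3).

Feige U, Jain K, Mahdian M, Mirrokni V (2007) Robust combinatorial optimization with exponential scenarios. *Proceedings of IPCO*.

Föllmer H, Schied A (2016) *Stochastic Finance*, 4th ed. (De Gruyter).

Füredi Z (1996) On r-cover-free families. *Journal of Combinatorial Theory A* 73.

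Grolmusz V (2000) Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica* 20.

Gupta A, Pál M, Ravi R, Sinha A (2004) Boosted sampling: approximation algorithms for stochastic optimization. *Proceedings of STOC*.

Jiang Z, Munagala K, Wang K (2020) Approximately stable committee selection. *Proceedings of STOC*.

Jouini E, Schachermayer W, Touzi N (2006) Law invariant risk measures have the Fatou property. *Advances in Mathematical Economics* 9.

Kierstead HA (1996) On the order dimension of 1-sets versus k-sets. *Journal of Combinatorial Theory A* 73.

Linhares A, Swamy C (2019) Approximation algorithms for distributionally robust stochastic optimization with black-box distributions. arXiv:1904.07381.

Lipton RJ, Young NE (1994) Simple strategies for large zero-sum games with applications to complexity theory. *Proceedings of STOC*.

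Liu T, Vaikuntanathan V, Wee H (2017) Conditional disclosure of secrets via non-linear reconstruction. *Proceedings of CRYPTO*.

Mastin A, Jaillet P, Chin S (2015) Randomized minmax regret for combinatorial optimization under uncertainty. *Proceedings of ISAAC*.

Radhakrishnan J, Ta-Shma A (2000) Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM Journal on Discrete Mathematics* 13(1).

Ruszinkó M (1994) On the upper bound of the size of the r-cover-free families. *Journal of Combinatorial Theory A* 66.

Sadana U, Delage E (2020) The value of randomized strategies in distributionally robust risk averse network interdiction games. arXiv:2003.07915.

## A Proofs

### A.1 Proof of Proposition 1

Say that $\xi$ *beats* a nonempty set $S$ in coordinate $j$ if $\xi_j>\max_{\eta\in S}\eta_j$.

**Lemma 1** (after Jiang et al. 2020). *For every $A\subset[m]$ and every integer $k\ge1$, there is a set $S(A,k)\subset\Xi'$ of size at most $50k$ that each $\xi\in\Xi'$ beats in at most $|A|/k$ coordinates of $A$.*

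*Proof.* Fix $A'\subset A$ and an integer $r\ge1$. Consider the finite game in which the minimizer picks $r$ members of $\Xi'$, forming a set $S$, and the maximizer picks $\xi\in\Xi'$. The payoff is the number of coordinates of $A'$ in which $\xi$ beats $S$.

Against a mixed strategy of the maximizer, the minimizer can play $r$ independent draws from that same strategy. By exchangeability, the expected payoff is at most $|A'|/(r+1)$. The minimax theorem therefore gives a random $S$ whose expected payoff is at most $|A'|/r$ against every $\xi$.

Let $\theta_j$ be a median of $\max_{\eta\in S}\eta_j$. If $\xi_j>\theta_j$, then $\xi$ beats $S$ in coordinate $j$ with probability at least $1/2$. Hence each $\xi$ satisfies $\xi_j>\theta_j$ for at most $2|A'|/r$ coordinates of $A'$. By averaging, some realization of $S$ has $\max_{\eta\in S}\eta_j\ge\theta_j$ on a set $A''\subset A'$ with $|A''|\ge|A'|/2$. Each $\xi$ beats this realization in at most $2|A'|/r$ coordinates of $A''$.

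Start from $A'=A$ and repeat this step for $i=0,\dots,p-1$, where $p=\lceil\log_2(2k)\rceil$. In round $i$, use $r_i=\lceil16k(2/3)^i\rceil$ and then remove $A''$ from $A'$. The union of the chosen sets has size at most $48k+p\le50k$. The number of coordinates of $A$ in which any $\xi$ beats this union is at most
$$
2^{-p}|A|+\sum_{i<p}\frac{2\cdot2^{-i}|A|}{r_i}
\le\frac{|A|}{2k}+\frac{|A|}{8k}\sum_{i\ge0}\Big(\frac34\Big)^i=\frac{|A|}k.\qquad\square
$$

Put $k=\lceil\sqrt{m/t}\rceil$ and
$$\mathcal S=S([m],k)\ \cup\bigcup_{1\le|A|\le t}S(A,2).$$
Then $|\mathcal S|\le50k+100m^t\le150m^t$.

Given $\xi\in\Xi'$, first select all members of $S([m],k)$. Let $Z$ be the set of coordinates in which $\xi$ beats the current selection, so that $|Z|\le m/k$. While $Z\ne\emptyset$, split $Z$ into $\lceil|Z|/t\rceil$ parts $A$ of size at most $t$, and add $S(A,2)$ to the selection for each part.

Each round at least halves $|Z|$, so there are at most $\log_2m+1$ rounds. At the end, the coordinatewise maximum of the selection dominates $\xi$. The selection has size at most
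$$50k+100\Big(\frac{2m}{kt}+\log_2m+1\Big)=O\big(\sqrt{m/t}+\ln m\big).\qquad\square$$

### A.2 Proof of Theorem 1

Fix a randomized strategy and let $g(\xi)=\mathbb E[h(X,\xi)]$. Let $X_1,\dots,X_n$ be independent draws, and let $T$ be the plan obtained by pooling them from left to right.

**Lemma 2.** *Let $\mathcal S\subset\mathbb R^m_+$ be finite and nonempty, and let $n\ge\max\{2R,\,8\ln(4|\mathcal S|)\}$. With probability at least $1/2$, the following holds simultaneously for all $r\le R$, all $\eta^1,\dots,\eta^r\in\mathcal S$ (repetitions allowed) and all $0\le\xi\le\eta^1+\dots+\eta^r$:*
$$h(T,\xi)\le4n\,g(0)+4\sum_{a=1}^rg(\eta^a).$$

*Proof.* Call $l\in[n]$ *good* for $\eta$ if $h(X_l,\eta)\le4g(\eta)$. By Markov's inequality this has probability at least $3/4$. By Hoeffding's inequality, fewer than $n/2$ indices are good for $\eta$ with probability at most $\exp(-n/8)\le1/(4|\mathcal S|)$. Moreover, $\sum_lh(X_l,0)\le4n\,g(0)$ with probability at least $3/4$.

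Thus, with probability at least $1/2$, this last inequality holds and every $\eta\in\mathcal S$ has at least $n/2\ge R$ good indices. On this event, greedily assign $\eta^1,\dots,\eta^r$ to distinct good indices, and assign the zero demand to all other indices. Applying Assumption 1(b) repeatedly, and then Assumption 1(a), gives the bound. $\square$

We use the following standard fact. A law-invariant coherent risk measure on the bounded random variables of a standard atomless space satisfies $\rho(\mathbb E[Z\mid\mathcal G])\le\rho(Z)$ for every sub-$\sigma$-algebra $\mathcal G$ (Föllmer and Schied 2016, Section 4.5, together with Jouini et al. 2006). All our costs are bounded, because $\Xi$ is bounded and $h$ is monotone.

If the strategy has worst-case risk at most $v$, this fact gives
$$\mathbb E_F[g(\xi)]\le\rho_{\xi\sim F}(g(\xi))\le v\qquad\text{for all }F\in\mathcal D.\tag{3}$$
Since $g$ is nonnegative and nondecreasing, it follows that $g(0)\le v$ and that $g\le v/\pi$ on $\Xi$.

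Apply Proposition 1 with $t=\lceil(m/\ln^2m)^{1/3}\rceil$. Sums of nonnegative vectors dominate their maxima. Hence there is an integer $R=O((m\ln m)^{1/3})$ such that every finite $\Xi'\subset\mathbb R^m_+$ has a *cover*. By this we mean a subset of size at most $2^R$ such that each point of $\Xi'$ is dominated by a sum of at most $R$ of its members. Set
$$J=\lceil\log_2(1/\pi)\rceil,\qquad n=\big\lceil8\ln\big(4(J+1)2^R\big)\big\rceil.$$
Then $n\ge2R$, and $n$ has the order stated in the theorem.

Call a realization of $T$ *bad* if some $\xi\in\Xi$ violates
$$h(T,\xi)\le6nv+4n\,g(\xi).\tag{4}$$
There are finitely many realizations. If any are bad, choose one violating scenario for each, and let $\Xi'$ be the finite set of these witnesses. For $k=0,\dots,J$, let $\mathcal S_k$ be a cover of $\{\xi\in\Xi':g(\xi)\le2^kv\}$. Apply Lemma 2 to $\mathcal S=\bigcup_k\mathcal S_k$, which is a nonrandom set.

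For $\xi\in\Xi'$, let $k\ge0$ be least with $g(\xi)\le2^kv$. Then $k\le J$ and $2^kv\le v+2g(\xi)$. On the event of Lemma 2, using the cover $\mathcal S_k$,
$$h(T,\xi)\le4nv+4R\,2^kv\le6nv+4n\,g(\xi).$$
On this event $T$ satisfies (4) at every witness, so it is not bad.

Hence (4) holds on all of $\Xi$ with probability at least $1/2$. Coherence of $\rho$ and (3) then bound the worst-case risk of $T$ by $10nv$. Letting $v\downarrow v_r$ gives $v_d\le10nv_r$. $\square$

### A.3 Proof of Theorem 2

The following model is also used in Section A.4. Fix integers $1\le L\le N$ and a number $\kappa>0$. Let $\mathcal B$ be the family of $L$-element subsets of $[N]$, and fix vectors $w_B\in[0,1]^m$ for $B\in\mathcal B$. For $x\in\mathbb Z_+^N$, define

$$
\begin{aligned}
h(x,\xi)=e^\top x+\kappa\min_{u,y,d^1,\dots,d^N\ge0}\quad&e^\top y+L\,e^\top u\\
\text{s.t.}\quad&u+\textstyle\sum_id^i\ge\xi,\\
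&d^i\le x_ie&&\forall i\in[N],\\
&L\,w_B^\top d^i\le x_i+y_i&&\forall B\in\mathcal B,\ i\in B.
\end{aligned}\tag{5}
$$

Here $d^i$ is the demand served by technology $i$, $y_i$ is its overtime, and $u$ is unmet demand. This model has the form (2).

If $e^\top x\le L$, then the support of $x$ lies in some $B\in\mathcal B$. Multiplying the first constraint by $Lw_B$ and using the other two gives
$$h(x,\xi)\ge e^\top x+\kappa\,(L\,w_B^\top\xi-e^\top x).\tag{6}$$
For $\xi\in[0,1]^m$, choosing $d^i=\xi$ gives
$$h(e_i,\xi)\le1+\kappa\max_{B\ni i}\,(L\,w_B^\top\xi-1)^+.\tag{7}$$
Let $g(\xi)=\frac1N\sum_ih(e_i,\xi)$ be the expected cost of one uniformly random technology.

**Lemma 3.** *Let $L,\Gamma$ be positive integers with $L\Gamma\le m$ and $\Gamma\ge2L^2\ln(2L^4)$, and let $0<\epsilon\le\Gamma$. Put $N=2L^4$ and $\kappa=\Gamma/\epsilon$. There are sets $D_B\subset[m]$ of size $\Gamma$ such that model (5) with $w_B=1_{D_B}/\Gamma$ has two properties.*

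*(i) $g(\xi)\le1+3\,e^\top\xi/\epsilon$ for all $\xi\in[0,1]^m$.*

*(ii) Every plan has expected cost at least $L$ under some $F_B$, where $F_B$ puts mass $\epsilon/\Gamma$ on $1_{D_B}$ and the remaining mass on $0$.*

*Proof.* Arrange $L\Gamma$ of the coordinates in $\Gamma$ rows of length $L$. Independently for each $B$, form $D_B$ by choosing one coordinate from each row, uniformly and independently.

Let $A$ be a subset of these coordinates. Then $|A\cap D_B|$ is a sum of independent indicators with total mean $|A|/L$, so $\mathbb E\exp(|A\cap D_B|)\le\exp(2|A|/L)$. Call $B$ *heavy* for $A$ if $|A\cap D_B|>(2|A|+\Gamma)/L$. This has probability at most $\exp(-\Gamma/L)$.

We have $|\mathcal B|\le N^L\le\exp(\Gamma/(2L))$. The probability that $A$ has at least $2L^2$ heavy sets is therefore at most
$$\big(|\mathcal B|\exp(-\Gamma/L)\big)^{2L^2}\le\exp(-L\Gamma).$$
There are $2^{L\Gamma}$ sets $A$. We can thus fix the $D_B$ so that every $A$ has fewer than $2L^2$ heavy sets.

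Let $\xi$ be a vertex of $[0,1]^m$, and let $A$ be its support among the arranged coordinates. At most a fraction $2L^3/N=1/L$ of the technologies belong to a heavy set. For these, the maximum in (7) is at most $L|A|/\Gamma$. For all others it is at most $2|A|/\Gamma$. Hence $g(\xi)\le1+3\kappa|A|/\Gamma$. This proves (i) at the vertices, and convexity of $g$ extends it to the cube.

For (ii), a plan with $e^\top x>L$ always costs more than $L$. Otherwise take $B$ as in (6). Since $w_B^\top1_{D_B}=1$, the expected cost under $F_B$ is at least $e^\top x+(\epsilon/\Gamma)\kappa(L-e^\top x)=L$. $\square$

Now let $L=\lfloor\frac12(m/\ln m)^{1/3}\rfloor$. If $L=0$, the claimed bound is below 1, and any problem with $v_r>0$ attains it. Otherwise put $\Gamma=\lfloor m/L\rfloor$. Then
$$\Gamma\ge\frac m{2L}\ge4L^2\ln m\ge2L^2\ln(2L^4),\qquad\Gamma\ge m^{2/3}\ge\epsilon.$$

The Wasserstein ball is $\{F\in\Delta([0,1]^m):\mathbb E_F[e^\top\xi]\le\epsilon\}$, and it contains every $F_B$. Lemma 3 gives $v_r\le4$ and $v_d\ge L\ge\frac14(m/\ln m)^{1/3}$. Here and in the constructions below, $v_r>0$ follows from $v_d>0$ by Theorem 1. $\square$

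### A.4 Proof of Theorem 3

**Upper bound.** Let $R=\lambda(\Xi)$, with $\mathcal S$ as in Definition 2. Take a randomized strategy with $g\le v$ on $\Xi$. Apply Lemma 2 with $n=\lceil8\ln(4\cdot2^R)\rceil\le18R$. It gives a plan $T$ with
$$h(T,R\eta)\le(4n+4R)v\le76Rv\qquad\text{for every }\eta\in\mathcal S.$$
Convexity extends this bound to $R\cdot\operatorname{conv}(\mathcal S)$, and monotonicity extends it to $\Xi$.

**Lower bound.** The case $\Xi=\{0\}$ is degenerate: $\lambda=1$, and $v_d=v_r$ in every problem. Otherwise, ignore the coordinates that vanish on $\Xi$, and rescale the others so that $\max_{\xi\in\Xi}\xi_j=1$. This changes neither $\lambda$ nor $G$.

Put $\sigma(w)=\max_{\xi\in\Xi}w^\top\xi$. Let $\mathcal W$ be the set of $w\in[0,1]^m$ whose entries are multiples of $1/(2m)$ and which satisfy $1/2\le\sigma(w)\le1$. Choose $\Xi_0\subset\Xi$ with $|\Xi_0|\le(m^2+1)^m$ such that every point of $\Xi$ is within $\ell_\infty$-distance $1/m^2$ of $\Xi_0$.

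For an integer $1\le L\le m$, define
$$\ell=\lceil\log_2(3|\Xi_0|)\rceil,\qquad N=\ell L^2,\qquad M=\binom NL,\qquad K=\lfloor M\ln|\mathcal W|\rfloor+1.$$
We have $N\le m^{O(1)}$ and $|\mathcal W|\le(2m+1)^m$. Hence there is an absolute constant $c_0\ge2$ with
$$\max\{L,\lceil\log_2K\rceil\}\le c_0L\ln m.$$

If $\lambda(\Xi)\le c_0\ln m$, the lower bound follows from the fact that every gain is at least 1. Otherwise, let $L$ be the largest integer with $c_0L\ln m<\lambda(\Xi)$. Then $1\le L\le m$ and $L\ge\lambda(\Xi)/(2c_0\ln m)$. Say that $w$ *marks* $\xi$ if $w^\top\xi\ge1/L$.

*Claim. For every distribution $\nu$ on $\Xi_0$, some $w\in\mathcal W$ marks a set of $\nu$-measure at most $1/M$.*

Suppose not, and draw $K$ independent points from $\nu$. Since $|\mathcal W|(1-1/M)^K<1$, some outcome $\mathcal S$ contains a marked point for every $w\in\mathcal W$.

By the choice of $L$ and Definition 2, some $\xi\in\Xi$ lies outside the closed convex set $L\cdot\operatorname{conv}(\mathcal S)-\mathbb R_+^m$. Separation gives $w\ge0$ with $w^\top\xi>L\max_{\eta\in\mathcal S}w^\top\eta$. Normalize $w$ so that $\sigma(w)=1$. Then $w\le e$, and $w$ marks no point of $\mathcal S$.

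Round the entries of $w$ down to multiples of $1/(2m)$. This lowers $\sigma(w)$ by at most $1/2$. It therefore yields a member of $\mathcal W$ that marks no point of $\mathcal S$, a contradiction. The claim follows.

Now choose vectors $w_B\in\mathcal W$ for the $M$ sets $B\in\mathcal B$, one after another. Let $k(\xi)$ be the number of vectors chosen so far that mark $\xi\in\Xi_0$. Choose the next vector by the claim, with $\nu(\xi)$ proportional to $2^{k(\xi)}$. Each step multiplies $\sum_{\xi\in\Xi_0}2^{k(\xi)}$ by at most $1+1/M$. The final sum is thus at most $3|\Xi_0|$, so each point of $\Xi_0$ is marked at most $\ell$ times.

Use these vectors in (5) with $\kappa=1$. By (6), a plan with $e^\top x\le L$ has worst-case cost at least $L\sigma(w_B)\ge L/2$. Every other plan costs more than $L$. Hence $v_d\ge L/2$.

Next fix $\xi\in\Xi$ and a nearest point $\xi_0\in\Xi_0$. If $w_B$ does not mark $\xi_0$, then $w_B^\top\xi\le1/L+1/m\le2/L$. The remaining sets $B$ number at most $\ell$, so together they contain at most a fraction $\ell L/N=1/L$ of the technologies. For them, $w_B^\top\xi\le1$. By (7), $g(\xi)\le1+1+L/L=3$.

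The gain is therefore at least $L/6\ge\lambda(\Xi)/(12c_0\ln m)$. $\square$

### A.5 Proof of Corollary 1

Partition $[m]$ into $\lceil m/\Gamma\rceil$ sets of size at most $\Gamma$. Their indicators lie in $\Xi_\Gamma$ and sum to $e$. Hence $\lambda(\Xi_\Gamma)\le\lceil m/\Gamma\rceil$.

Alternatively, put $t=\min\{\Gamma,\lceil\sqrt{\Gamma/\ln m}\rceil\}$, and let $\mathcal S$ consist of the indicators of all sets of size at most $t$. Then $|\mathcal S|\le(m+1)^t$. Every vertex of $\Xi_\Gamma$ is a sum of $\lceil\Gamma/t\rceil$ members of $\mathcal S$, so $\Xi_\Gamma\subset\lceil\Gamma/t\rceil\operatorname{conv}(\mathcal S)$. Thus $\lambda(\Xi_\Gamma)=O(\sqrt{\Gamma\ln m}+\ln m)$. Theorem 3 now gives the upper bound.

For the lower bound, let $L=\lfloor\frac12\min\{\sqrt{\Gamma/\ln(2\Gamma)},\,m/\Gamma\}\rfloor$. We may assume $L\ge1$. Then $L\Gamma\le m$ and $2L^2\ln(2L^4)\le4L^2\ln(2\Gamma)\le\Gamma$. Lemma 3 with $\epsilon=\Gamma$ gives $v_r\le4$ and $v_d\ge L$ on $\Xi_\Gamma$. $\square$

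### A.6 Proof of Theorem 4

**(a)** Given $L\ge2$, choose a prime $q\in[4L,8L]$ and put $\Gamma=\lceil4L^2\ln q\rceil$. Identify $N=q^2$ technologies with $\mathbb F_q^2$. A *list* is an $L$-tuple $b$ of technologies, viewed as a vector in $\mathbb F_q^{2L}$.

Let $P$ be a uniformly random $\Gamma\times2L$ matrix over $\mathbb F_q$. For $b\ne0$, the number of zeros of $Pb$ is binomial with mean $\Gamma/q$. It exceeds $\Gamma/L$ with probability at most
$$\exp(2\Gamma/q-\Gamma/L)\le\exp(-\Gamma/(2L))\le q^{-2L}.$$
We can therefore fix $P$ so that the images of distinct lists agree in at most $\Gamma/L$ positions.

The demand coordinates are $[\Gamma]\times\mathbb F_q$, so $m=\Theta(L^3\ln L)$. Let $D_b=\{(j,(Pb)_j):j\in[\Gamma]\}$, and let $\Xi$ consist of the vectors $1_{D_b}$.

A plan is a set of open technologies, each costing 1. A list is *admissible* if it omits at least one open technology. The recourse has two options. It may pay $L$. It may instead select $r\le L$ admissible lists whose sets $D_b$ cover the support of $\xi$, and pay $r$.

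Assumption 1 holds, with pooling by union. Admissibility and multiplication modulo $q$ can be expressed with polynomially many integer variables and linear constraints. Hence the recourse problem on $[0,1]^m$ and the set $\Xi$ have descriptions of polynomial size.

If at most $L$ technologies are open, choose a list $b$ that contains all of them. Every admissible list differs from $b$, and so covers at most $\Gamma/L$ points of $D_b$. Thus $v_d\ge L$.

Now open one uniformly random technology. A given list is admissible except with probability at most $L/N$. Hence $v_r\le2+L^2/N\le3$.

**(b)** Let $r\ge2$ be even, and put $L=2^{r/2}$ and $N=L^2$. Choose a prime $q\in(rL,2rL]$. Identify the technologies with $\{0,1\}^r\subset\mathbb F_q^r$. A plan $x\in\mathbb Z_+^N$ costs $e^\top x$. The demand coordinates are the pairs $(z,a)\in\mathbb F_q^r\times\mathbb F_q$. Let $\Lambda=(q^r-1)/(q-1)$ be the number of lines through a point of $\mathbb F_q^r$.

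There is one recourse activity for each technology $i$, each line through $i$, and each polynomial $p$ of degree at most $r$ on that line with $p(i)=0$. Run at level $y\in[0,x_i]$, the activity costs $y/\Lambda$. It delivers $y$ units to $(z,p(z))$ for every $z$ on the line. Unmet demand costs $L/q^r$ per unit.

For an $L$-element set $B$ of technologies, let $f_B$ be the multilinear polynomial that equals 1 on $B$ and 0 on the rest of $\{0,1\}^r$. Let $\xi^B$ be the indicator of its graph.

If $i\notin B$, technology $i$ serves $\xi^B$ at recourse cost 1, by using the restrictions of $f_B$ to the lines through $i$. In all cases the recourse cost at $\xi^B$ is at most $L$. One uniformly random technology therefore has expected total cost $g(\xi^B)\le3$.

If $e^\top x\le L$, choose $B$ containing the support of $x$. The polynomial of any available activity differs from $f_B$ at $i$, so it agrees with $f_B$ at no more than $r$ points of its line. The activity therefore costs at least $1/(r\Lambda)\ge L/q^r$ per unit of $\xi^B$ that it serves. The total demand is $q^r$, so the recourse cost is at least $L$.

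Let $\Xi$ be the set of demand vectors in the unit cube with $g(\xi)\le3$. It contains every $\xi^B$, so $v_d\ge L$ and $v_r\le3$. Writing out the recourse problems of the $N$ plans expresses $\Xi$ as the projection of a polytope of size $q^{O(r)}$. Append the nonnegative auxiliary variables to $\xi$, as coordinates that do not affect the cost. The resulting instance has size $s=2^{O(r^2)}$, and its gain is at least $2^{r/2}/3$.

**(c)** We use the theorem of Grolmusz (2000), in the form stated by Dvir and Gopi (2016). There is a constant $c>0$ such that, for all large $k$, there are $\lfloor\exp(c\ln^2k/\ln\ln k)\rfloor$ pairs $u_i,v_i\in\mathbb Z_6^k$ with $\langle u_i,v_i\rangle=0$ and $\langle u_i,v_j\rangle\in\{1,3,4\}$ for $i\ne j$.

Let $N$ be the number of pairs. Replace $u_i,v_i$ by $(1,-u_i),(1,v_i)$, and call the new dimension $k$. Now $\langle u_i,v_i\rangle=1$, while for $i\ne j$ the product $\langle u_i,v_j\rangle$ vanishes modulo 2 or modulo 3.

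Put $L=\lfloor\sqrt N\rfloor$ and $r=\lceil\log_2(2L)\rceil$. For an $L$-element set $B\subset[N]$, define $H_B:\mathbb Z_2^k\to\mathbb Z_3^k$ by
$$H_B(z)=\sum_{j\notin B}(-1)^{\langle z,v_j\rangle}v_j\pmod3.$$
Then, modulo 3,
$$\langle H_B(z+u_i)-H_B(z),u_i\rangle=\sum_{j\notin B}(-1)^{\langle z,v_j\rangle}\big((-1)^{\langle u_i,v_j\rangle}-1\big)\langle u_i,v_j\rangle.$$
All terms with $j\ne i$ vanish, and the term with $j=i$ does not. The sum is therefore zero exactly when $i\in B$.

For $(z,y)\in\mathbb Z_2^k\times\mathbb Z_3^k$, put
$$a_i(z,y)=\big(\{z,z+u_i\},\ \langle y,u_i\rangle\bmod3\big).$$
This map takes $3\cdot2^{k-1}$ values. On the graph of $H_B+\tau$, for any $\tau\in\mathbb Z_3^k$, it is injective if $i\notin B$ and two-to-one if $i\in B$.

The network is as follows. The customers are the elements of $(\mathbb Z_2^k\times\mathbb Z_3^k)^r$. Plant $i\in[N]$ has $Q=(3\cdot2^{k-1})^r$ depots, one for each $r$-tuple of values of $a_i$. There are three kinds of arcs:

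- From the source to each plant, a module has capacity $2^{kr}$ and costs 1.
- From a plant to each of its depots, a module has capacity 1 and costs $1/Q$.
- For each plant $i$, each customer is reached by a free arc of unlimited capacity from the depot obtained by applying $a_i$ to its $r$ components.

Unmet demand costs $L/2^{kr}$ per unit. The scenario $(B,\tau_1,\dots,\tau_r)$ places one unit of demand on each point of the product of the graphs of $H_B+\tau_1,\dots,H_B+\tau_r$. Its total demand is $2^{kr}$.

Choose a plant $i$ uniformly at random. Buy one module on its source arc and one on each of its depot arcs, at total cost 2. If $i\notin B$, all demand is served, by injectivity. The expected cost in each scenario is thus at most $2+L^2/N\le3$.

Now take any plan with first-stage cost at most $L$. The plants that it supplies lie in some set $B$, and it owns at most $LQ$ depot modules. Draw $\tau_1,\dots,\tau_r$ independently and uniformly. Since $u_i\ne0$ modulo 3, each depot of a plant in $B$ is adjacent to positive demand with probability $3^{-r}$. The expected amount served is therefore at most
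$$LQ\,3^{-r}=L\,2^{kr}/2^r\le2^{kr}/2.$$
Some scenario thus costs at least $L/2$, and so $v_d\ge L/2$.

Define the polytope $\Xi$ from the randomized strategy as in (b). The gain is at least $L/6$, which grows faster than every power of $k$. On the other hand, $\ln s=O(kr)=O(k\ln^2k)$. $\square$

## B On the Role of the Assumptions

**Pooling.** Let $m$ be even, let $\mathcal X=\{x\in\{0,1\}^m:e^\top x=m/2\}$, and let $h(x,\xi)=(\xi^\top x-m/2+1)^+$. This cost is monotone. The robust problem on $\Xi_{m/2}$ has $v_d=1$. At each vertex of $\Xi_{m/2}$, at most one plan has positive cost, and that cost is 1. By convexity, the uniform lottery gives $v_r\le1/\binom m{m/2}$. Without pooling, the gain can thus be exponential in $m$.

**Monotonicity.** Let $N=m-1\ge2$ be a power of two. For $x\in\mathbb Z_+^N$, let
$$h(x,\xi)=e^\top x+N\Big(\xi_m-\sum_{i\le N}\min\{x_i,\xi_i\}\Big)^+.$$
Here $\xi_1,\dots,\xi_N$ are uncertain supplies. Pooling by addition holds, but monotonicity fails.

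Consider the robust problem on the binary vectors with $\xi_m=1$ and exactly $N/2$ supplies equal to 1. Then $v_d\ge N/2$. Buying $\log_2N$ units, each at an independent uniform index, gives $v_r\le\log_2N+1$. The gain is $\Omega(m/\ln m)$.

**Rare scenarios.** A term depending on $\pi$ is needed even when only one demand is uncertain. Let $L\ge2$ and $N=L^2$, and let $B_1,\dots,B_M$ be the $L$-element subsets of $[N]$. Put $a_k=(2L)^k$ for $k=0,\dots,M$.

For a load in $(a_{k-1},a_k]$, technology $i$ costs $L^k$ if $i\notin B_k$ and $L^{k+1}$ if $i\in B_k$. Loads up to $a_0$ are free, and loads above $a_M$ cost $L^{M+1}$. These costs are nondecreasing in the load.

A plan is a nonempty list of technologies. Its cost is its length plus the least cost of splitting the demand among its entries. Assumption 1 holds, with pooling by concatenation.

Let $\rho=\mathbb E$ and $\Xi=\{0,a_1,\dots,a_M\}$. Let $\mathcal D=\{F_1,\dots,F_M\}$, where $F_k$ puts mass $L^{-k}$ on $a_k$ and the rest on 0. One uniformly random technology gives $v_r\le3$. A plan of length at most $L$ lies within some $B_k$. In scenario $a_k$, one of its entries carries a load of at least $a_k/L>a_{k-1}$, and so costs at least $L^{k+1}$. Hence $v_d\ge L$.

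Since $\pi\ge L^{-M}$, we have $\ln\ln(3/\pi)=O(L\ln L)$. The second term in Theorem 1 is therefore optimal up to its own logarithm.
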